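\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\e{\varepsilon}
\def\f{\varphi}
\def\P{\mathcal{P}}
\def\Q{\mathcal{Q}}
\def\Ha{H_\alpha}
\def\tr{\operatorname{tr}}

\newtheorem{observation}{Observation}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{problem}{Problem}[section]

\title{Which Functions Are R\'enyi Entropies of Mixtures?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Fix an order $\alpha\in(0,\infty)$. The R\'enyi entropy of a mixture of $n$ sources with respect to an error-control family is a function of the mixing weights, and it satisfies one concavity and one subadditivity inequality. We ask whether every function satisfying both is such an entropy, up to an additive constant and an arbitrarily small uniform error. The answer is yes for $n=2$ and no for every $n\geq4$; the case $n=3$ remains open. For every $n$ the answer is yes if we tolerate a further error of $\ln\alpha/(\alpha-1)$ nats (one nat for $\alpha=1$).

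For a fractional version of the entropy we characterise the functions attainable in this sense for all $n$. For functions vanishing at the vertices of the simplex and a fixed accuracy, an additive constant of order $\ln n$ suffices. For Shannon entropy this order is necessary.
\end{abstract}

\section{Introduction.}

In lossy compression the permitted errors can be described by a family of sets. A code is a partition whose cells lie in members of the family, and the least entropy of such a partition measures how well a source can be compressed \cite{PRR}. If long codewords are penalised exponentially, R\'enyi entropy takes the place of Shannon entropy \cite{Ca}.

\'Smieja and Tabor estimated this least entropy for a mixture of sources, first in the Shannon case \cite{Sm} and then for the other orders \cite{ST}. They gave a lower and an upper estimate, and examples in which each is attained. Such examples do not say whether the entropies of different mixtures of the same sources are tied by further relations.

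This paper studies that question, which to our knowledge has not been considered before. Its analogue for marginals, in place of mixtures, is well known. Zhang and Yeung \cite{ZY} showed that Shannon's inequalities are incomplete for four random variables, and Linden, Mosonyi and Winter \cite{LMW} treated the R\'enyi entropies of marginals.

We call a function of the mixing weights admissible if it satisfies the upper estimate of \cite{Sm,ST} and the sharpening of the lower estimate given by Minkowski's inequality. Our main result is that every admissible function is, up to an additive constant, within $\ln\alpha/(\alpha-1)+\e$ of the entropy of mixtures of finite sources, whatever their number (Theorem \ref{main}). For two sources the error is just $\e$ (Corollary \ref{two}). For a fractional entropy we obtain an exact description, up to constants and uniform limits, for any number of sources (Corollary \ref{frac}). For four sources the ordinary entropy obeys a further inequality (Theorem \ref{four} and Corollary \ref{linear}). Theorem \ref{size} estimates the additive constant. We do not settle the case of three sources, and we do not claim that the error $\ln\alpha/(\alpha-1)$ is optimal.

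This number is familiar as the error of greedy algorithms for minimum entropy set cover and its R\'enyi versions \cite{CFJ,CD,BI}. It also occurs in Banach lattice theory. For $\alpha>1$, admissible functions correspond to lattice norms on $\R^n$ with a lower $\alpha$-estimate of constant one. Garc\'ia-S\'anchez, Leung, Taylor and Tradacete \cite{GLTT1,GLTT2} study embeddings of the dual lattices into sums of weak $L_p$ spaces. Their work involves Pisier's factorisation constant $\alpha^{1/\alpha}$ \cite{Pi}, a condition close to our balance condition, and a special role for dimension two. Proposition \ref{gap} is a version of these known estimates. The new parts are the construction of the sources, the obstruction for four sources and the bounds on the constant.

\section{Definitions and their meaning.}

Throughout, $\alpha\in(0,\infty)$ is fixed and logarithms are natural. We write $[n]=\{1,\ldots,n\}$ and $\R_+=[0,\infty)$. For $a\in\R_+^n$ we put $|a|=\sum_k a_k$, and $a_S$ is the vector $a$ with the coordinates outside $S\subset[n]$ replaced by zero. The simplex $\Delta=\{a\in\R_+^n:|a|=1\}$ has vertices $e_1,\ldots,e_n$.

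\subsection{Entropy profile of a system of sources.}

Let $(X,\Sigma)$ be a measurable space, $\Q\subset\Sigma$ an error-control family and $\mu$ a probability measure. A $\mu$-partition is a countable disjoint family $\P\subset\Sigma$ covering $\mu$-almost all of $X$. We write $\P\prec\Q$ if every member of $\P$ lies in a member of $\Q$. As in \cite{ST},
$$
\Ha(\mu;\Q):=\inf_{\P}\frac1{1-\alpha}\ln\sum_{P\in\P}\mu(P)^\alpha,
$$
where $\P$ runs over the $\mu$-partitions with $\P\prec\Q$. For $\alpha=1$ we minimise $-\sum_P\mu(P)\ln\mu(P)$. We omit $\Q$ from the notation when it is clear.

\medskip
\noindent Upper estimate (\cite[Theorem 4.1]{ST}, \cite[Theorem III.1]{Sm}). \emph{Let $\nu,\nu'$ be probability measures of finite entropy and let $s,t>0$, $s+t=1$. For $\alpha\neq1$,}
$$
\Ha(s\nu+t\nu')\leq\frac1{1-\alpha}\ln\big(s^\alpha e^{(1-\alpha)\Ha(\nu)}+t^\alpha e^{(1-\alpha)\Ha(\nu')}\big),
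$$
\emph{and} $H_1(s\nu+t\nu')\leq sH_1(\nu)+tH_1(\nu')-s\ln s-t\ln t$.
\medskip

\begin{definition}
A \emph{system} consists of $(X,\Sigma)$, a family $\Q\subset\Sigma$ and probability measures $\mu_1,\ldots,\mu_n$ with $\Ha(\mu_k;\Q)<\infty$. For $a\in\R_+^n$ we put $\mu_a=\sum_k a_k\mu_k$. The \emph{profile} of the system is the function $\Delta\ni a\mapsto\Ha(\mu_a;\Q)$, which is finite by the upper estimate.

A function $F:\Delta\to\R$ is \emph{realisable} if for every $\e>0$ there are a system and a constant $C\in\R$ such that
$$
|\Ha(\mu_a;\Q)-C-F(a)|\leq\e\quad\text{for all }a\in\Delta.
$$
\end{definition}

\begin{problem}
Which functions are realisable?
\end{problem}

We allow the constant because the mixture estimates do not change when a constant is added to all entropies.

We also use a fractional entropy. It is modelled on weighted Hausdorff measures \cite{Ho} and on the linear relaxation of minimum entropy set cover \cite{CFJ}.

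\begin{definition}
A \emph{fractional $\mu$-partition} is a countable family of weights $\omega_i>0$ and measurable functions $\chi_i:X\to[0,1]$, each vanishing outside some member of $\Q$, such that $\sum_i\omega_i\chi_i=1$ $\mu$-almost everywhere. With $m_i=\int\chi_i\,d\mu$ we put
$$
\Ha^*(\mu;\Q):=\inf\frac1{1-\alpha}\ln\sum_i\omega_i m_i^\alpha,
$$
the infimum being over all fractional $\mu$-partitions. For $\alpha=1$ we minimise $-\sum_i\omega_im_i\ln m_i$. The \emph{fractional profile} of a system is $a\mapsto\Ha^*(\mu_a;\Q)$.
\end{definition}

Clearly $0\leq\Ha^*\leq\Ha$. Allowing only $\omega_i=1$ gives the weighted entropy of \cite{Sm,ST}, which is shown there to equal $\Ha$.

\subsection{Admissible and balanced functions.}

To treat all orders together we put $\rho=(1-\alpha)/\alpha$ and use the following notation:
$$
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c|c|c}
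 & \f(t) & \kappa(u) & \gamma(x) & c_\alpha\\ \hline
\alpha\neq1 & t^\alpha/(1-\alpha) & e^{\rho u}/\rho & e^{(1-\alpha)x}/(1-\alpha) & \ln\alpha/(\alpha-1)\\
\alpha=1 & -t\ln t & u-1 & x & 1
\end{array}
$$
The \emph{cost} of $F:\Delta\to\R$ is the function $V$ on $\R_+^n$ given, for $t\geq0$ and $b\in\Delta$, by
\begin{equation}\label{cost}
V(tb)=t^\alpha\gamma(F(b))\quad(\alpha\neq1),\qquad V(tb)=tF(b)-t\ln t\quad(\alpha=1).
\end{equation}
Thus $V(0)=0$ and $V=\gamma\circ F$ on $\Delta$. Larger functions have larger costs.

\begin{definition}
A function $F:\Delta\to\R$ with cost $V$ is \emph{admissible} if
\begin{itemize}
\item[(A1)] $\kappa\circ F$ is concave,
\item[(A2)] $V(a+b)\leq V(a)+V(b)$ for all $a,b\in\R_+^n$.
\end{itemize}
Weights $\beta_S\geq0$, indexed by the nonempty sets $S\subset[n]$, are \emph{balanced} if $\sum_{S\ni k}\beta_S=1$ for every $k$. We define $F^*:\Delta\to\R$ by
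$$
\gamma(F^*(a))=\min\Big\{\sum_S\beta_SV(a_S):\beta\text{ balanced}\Big\}.
$$
Then $F^*\leq F$. We call $F$ \emph{balanced} if $F^*=F$.
\end{definition}

Condition (A2) is the upper estimate. The lower estimate of \cite{Sm,ST} says that $\gamma\circ F$ is concave. It follows from (A1), since $\gamma\circ\kappa^{-1}$ is concave and increasing. Balanced weights come from cooperative game theory \cite{Sh}. Both admissibility and balance are preserved by adding constants and by pointwise limits.

The following facts are checked by direct calculation.

\begin{observation}\label{obs}
\begin{enumerate}
\item The function $\f$ is strictly concave and $\f(0)=0$, so it is subadditive. We have $\kappa'(u)=e^{\rho u}$, and for fixed $s$ the value $\kappa(u+s)$ is an affine function of $\kappa(u)$.
\item For $m\geq0$ and $\tau>0$,
\begin{equation}\label{leg}
\tau\f(m/\tau)=\inf_{u\in\R}\{m\kappa(u)+\tau e^{-u}\}.
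\end{equation}
If $m>0$, the infimum is attained at $e^{-u}=(m/\tau)^\alpha$.
\item For $z\in\R^n$, the function $L_z(a):=\kappa^{-1}(\sum_ka_k\kappa(z_k))$ on $\Delta$ has the cost
\begin{equation}\label{phiz}
\f_z(a):=\inf_{u\in\R}\Big\{\sum_ka_k\kappa(z_k+u)+e^{-u}\Big\}.
\end{equation}
This equals $\f(\sum_ka_ke^{\rho z_k})$ for $\alpha\neq1$ and $\f(|a|)+\sum_ka_kz_k$ for $\alpha=1$. It is concave and subadditive in $a$, and nondecreasing in $z$. Adding $s$ to all coordinates of $z$ adds $s$ to $L_z$.
\end{enumerate}
\end{observation}

\begin{example}\label{gen}
Let the sets $S_1,\ldots,S_J$ cover $[n]$ and let $z^1,\ldots,z^J\in\R^n$. Put
\begin{equation}\label{genV}
V(a)=\min\sum_j\f_{z^j}(a_{T_j}),
\end{equation}
the minimum being over all divisions of $[n]$ into disjoint, possibly empty, classes $T_j\subset S_j$. Then $V$ is the cost of an admissible function. Indeed, by (\ref{phiz}),
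$$
V(a)=\inf_{u\in\R^J}\Big\{\sum_ka_k\kappa(z_k(u))+\sum_je^{-u_j}\Big\},\qquad z_k(u):=\min_{j:\,k\in S_j}(z^j_k+u_j).
$$
If $u$ is used for $a$ and $u'$ for $b$, their coordinatewise minimum can be used for $a+b$. This gives (A2). Separating a common shift from $u$ shows that $V$ is the cost of $\inf\{L_{z(u)}:\sum_je^{-u_j}=1\}$, which is finite and satisfies (A1).
\end{example}

\subsection{Codes.}

Fix a system and a constant $C$, and put $\tau=e^{-C}$. The cost of $a\mapsto\Ha(\mu_a)-C$ is
\begin{equation}\label{U}
U(a)=\inf_{\P}\sum_{P\in\P}\tau\f(\mu_a(P)/\tau),
\end{equation}
where $\P\prec\Q$ runs over the $\mu_a$-partitions. Likewise the cost of $a\mapsto\Ha^*(\mu_a)-C$ is the infimum of $\sum_i\omega_i\tau\f(\int\chi_i\,d\mu_a/\tau)$ over fractional $\mu_a$-partitions.

Following Campbell \cite{Ca}, we express entropy through codeword lengths. A \emph{code} is a countable disjoint family $\P\prec\Q$ of measurable sets, together with real numbers $u_P$, such that the \emph{price} $K=\tau\sum_Pe^{-u_P}$ is finite. We denote the code by its length function $\ell$, which equals $u_P$ on $P$ and $\infty$ outside $\bigcup\P$. This function is bounded below.

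\begin{observation}\label{merge}
Let $\ell^1,\ldots,\ell^J$ be codes with prices $K^1,\ldots,K^J$. If $\min_j\ell^j<\infty$ $\mu_a$-almost everywhere, then
\begin{equation}\label{mergeq}
U(a)\leq\int\kappa(\min_j\ell^j)\,d\mu_a+\sum_jK^j.
\end{equation}
Moreover, $U(a)$ is the infimum of the right side over single codes that are finite $\mu_a$-almost everywhere.
\end{observation}

\begin{proof}
Assign each point to the first code attaining the minimum, and shrink each cell to the points assigned to its code. This gives a $\mu_a$-partition finer than $\Q$. Applying (\ref{leg}) to each cell, with $u$ equal to its length, proves (\ref{mergeq}). For the last claim take an almost optimal partition in (\ref{U}), discard the null cells and use the optimal lengths in (\ref{leg}).
\end{proof}

\section{Properties of admissible functions.}

We first check that the conditions are necessary.

\begin{prop}\label{nec}
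Every profile is admissible. Every fractional profile is admissible and balanced.
\end{prop}

\begin{proof}
A partition, or fractional partition, for a proper convex combination of two measures is also one for each of them. For $\alpha\neq1$, applying $\kappa$ to its entropy gives $\rho^{-1}(\sum_i\omega_im_i^\alpha)^{1/\alpha}$, with $\omega_i=1$ for a partition. This is concave in $(m_i)$, by Minkowski's inequality for $\alpha>1$ and its reverse form for $\alpha<1$. For $\alpha=1$ we use the concavity of $\f$. Taking infima proves (A1) in both cases. For profiles, (A2) is the upper estimate.

Now let $V$ be the cost of a fractional profile. Suppose that $a=\sum_j\beta_ja^j$ is a finite sum with $\beta_j>0$ and $0\leq a^j\leq a$. Then $f_j=d\mu_{a^j}/d\mu_a$ takes values in $[0,1]$. If $(\omega^j_i,\chi^j_i)_i$ is a fractional $\mu_{a^j}$-partition for each $j$, then $(\beta_j\omega^j_i,f_j\chi^j_i)_{i,j}$ is a fractional $\mu_a$-partition, and $\int f_j\chi_i^j\,d\mu_a=\int\chi_i^j\,d\mu_{a^j}$. Hence $V(a)\leq\sum_j\beta_jV(a^j)$, which gives both (A2) and balance.
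\end{proof}

Next we approximate an admissible function by finitely many functions $L_z$.

\begin{prop}\label{major}
Let $F$ be admissible and $\e>0$. There is a finite set $Z\subset(\e\Z)^n$ such that
$$
F\leq\min_{z\in Z}L_z\leq F+2\e\quad\text{on }\Delta.
$$
\end{prop}

\begin{proof}
Put $G=\kappa\circ F$. We first show that $F$ is continuous. If $b\to a$ in $\Delta$, we can write $b=sa+(1-s)c$ with $c\in\Delta$, $s\leq1$ and $s\to1$. By (A1) and (A2),
$$
G(b)\geq sG(a)+(1-s)\min_kG(e_k),\qquad V(b)\leq V(sa)+\sum_kV((1-s)c_ke_k).
$$
The right sides tend to $G(a)$ and $V(a)$, so $F(b)\to F(a)$.

Hence $G$ is the infimum of its majorants of the form $a\mapsto\sum_kx_ka_k$. We claim that it suffices to use majorants with every $x_k$ in the range of $\kappa$. For $\alpha\leq1$ this is automatic, because $x_k\geq G(e_k)$.

For $\alpha>1$ the range is $(-\infty,0)$. Extend $G$ to $\R_+^n$ homogeneously of degree one, so that $V=\f(\rho G)$. Since $V\leq0$, condition (A2) gives $V(a)\leq V(a_S)$, and so $G(a)\leq G(a_S)$. Taking $S=\{k:x_k<0\}$ shows that we may replace each $x_k$ by $\min(x_k,0)$. A convex combination giving a small weight to the constant majorant $\max_\Delta G<0$ then makes all coefficients negative. This proves the claim.

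Thus $F=\inf\{L_z:L_z\geq F\}$. By continuity and compactness, finitely many of these functions have minimum at most $F+\e$. Finally we round their vectors $z$ up to $(\e\Z)^n$.
\end{proof}

Every admissible function is close to satisfying the balance condition. The proof is a standard random rounding; compare \cite{CFJ,CD,Pi}.

\begin{prop}\label{gap}
If $F$ is admissible, then $F^*\geq F-c_\alpha$.
\end{prop}

\begin{proof}
By Proposition \ref{major}, the cost $V$ is an infimum of functions $\f_z$, so it is concave on $\R_+^n$. Fix $a\in\Delta$, balanced weights $\beta$ and $0<p<1/\sum_S\beta_S$. Let $S_0,S_1,\ldots$ be independent random sets, each equal to $S\neq\emptyset$ with probability $p\beta_S$ and empty otherwise.

Every $k$ belongs to $S_i$ with probability $p$. So the sets $T_i=S_i\setminus\bigcup_{l<i}S_l$ almost surely divide $[n]$, and $V(a)\leq\sum_iV(a_{T_i})$ by (A2). This sum has at most $n$ nonzero terms, and they are uniformly bounded. Given $S_i=S$, the mean of $a_{T_i}$ is $(1-p)^ia_S$. Jensen's inequality gives
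$$
V(a)\leq\sum_S\beta_S\sum_{i\geq0}p\,V\big((1-p)^ia_S\big).
$$
By (\ref{cost}), as $p\to0$ the inner sum tends to $V(a_S)/\alpha$ for $\alpha\neq1$, and to $V(a_S)+|a_S|$ for $\alpha=1$. Now $\gamma(x+c_\alpha)=\gamma(x)/\alpha$ for $\alpha\neq1$, and $\sum_S\beta_S|a_S|=1$. In both cases, minimising over $\beta$ yields $\gamma(F(a))\leq\gamma(F^*(a)+c_\alpha)$.
\end{proof}

\section{Sources with a prescribed entropy profile.}

We shall build one partition for each $z\in Z$, with profile close to $C+L_z$, and let $\Q$ consist of all their cells. The difficulty is that a code may combine pieces of cells from different partitions. To control such codes we spread every source over many levels, all of which contribute equally to the entropy. The partition for $z$ joins the sources after shifting the $k$-th one by $z_k$. This use of an almost shift-invariant distribution recalls the embezzling states of van Dam and Hayden \cite{vDH}.

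\begin{theo}\label{main}
Let $\alpha\in(0,\infty)$, let $F:\Delta\to\R$ be admissible and let $\e>0$. For every sufficiently large $C$ there is a system on a finite set such that
$$
F(a)-c_\alpha\leq F^*(a)\leq\Ha^*(\mu_a;\Q)-C\leq\Ha(\mu_a;\Q)-C\leq F(a)+\e
$$
for all $a\in\Delta$.
\end{theo}

\begin{proof}
The first and third inequalities are already known. It suffices to prove the second, and the fourth with $4\e$ in place of $\e$.

\emph{Construction.} Take $Z$ from Proposition \ref{major} and a positive integer $r$ such that $|z_k|\leq r\e$ for all $z\in Z$ and $k\in[n]$. Let
\begin{equation}\label{param}
N=\lceil2r/\e\rceil,\qquad C\geq(N+r)\e+\ln(N/\e),\qquad\tau=e^{-C}.
\end{equation}
Let $W\subset\R$ be an arithmetic progression with $N$ terms and difference $\e$. We translate it so that $\sum_{w\in W}e^{-\rho w}=N$ if $\alpha\neq1$, and $\sum_{w\in W}w=0$ if $\alpha=1$. In both cases $\min W\leq0\leq\max W$. Put $d(w)=0$ for $\alpha\neq1$ and $d(w)=w$ for $\alpha=1$. Then
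\begin{equation}\label{shift}
e^{-\rho w}\kappa(w+v)=\kappa(v)+d(w)\quad(v\in\R),\qquad\sum_{w\in W}d(w)=0.
\end{equation}

Let $X=[n]\times W\times[0,1)$. The probability measure $\mu_k$ has Lebesgue density $e^{-\rho w}/N$ on $\{k\}\times\{w\}\times[0,1)$, for $w\in W$, and vanishes elsewhere. The set
$$
Y=\{w+z_k:w\in W,\ z\in Z,\ k\in[n]\}
$$
has at most $N+2r\leq(1+\e)N$ elements, all at least $-(N+r)\e$. For $u\in Y$ put $m_u=\lceil e^{C+u}/N\rceil$. By (\ref{param}) we have $e^{C+u}/N\geq1/\e$, and therefore
\begin{equation}\label{mu}
1/N\leq\tau m_ue^{-u}\leq(1+\e)/N.
\end{equation}
The family $\Q$ consists of the sets
$$
Q_{z,u,I}=\{(k,w,s)\in X:w+z_k=u,\ s\in I\},
$$
where $z\in Z$, $u\in Y$ and $I=[(i-1)/m_u,i/m_u)$ for some $1\leq i\leq m_u$.

\emph{Upper bound.} For fixed $z$ the sets $Q_{z,u,I}$ form a partition of $X$. Fix $v\in\R$ and give $Q_{z,u,I}$ the length $u+v+2\e$. By (\ref{mu}) this code $\ell$ has price at most $(1+\e)^2e^{-v-2\e}\leq e^{-v}$. By (\ref{shift}),
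$$
\int\kappa(\ell)\,d\mu_k=\kappa(z_k+2\e+v).
$$
We apply Observation \ref{merge} and minimise over $v$. By (\ref{phiz}) this gives $\Ha(\mu_a)-C\leq L_z(a)+2\e$. Minimising over $z\in Z$, we get $\Ha(\mu_a)-C\leq F(a)+4\e$.

\emph{Lower bound.} Fix $a\in\Delta$. By linear programming duality there is $\lambda\in\R^n$ with
$$
\sum_{k\in S}\lambda_k\leq V(a_S)\ \text{ for all }S\subset[n],\qquad\sum_{k\in[n]}\lambda_k=\gamma(F^*(a)).
$$
If $a_k=0$ then $\lambda_k\leq0$, and raising all such $\lambda_k$ to zero preserves the constraints. So we may assume that $\lambda_k=0$ whenever $a_k=0$. Let $\nu$ be the signed measure with density $(\lambda_k+a_kd(w))/N$ on $\{k\}\times\{w\}\times[0,1)$. Then $\nu\ll\mu_a$ and $\nu(X)=\gamma(F^*(a))$. We claim that
\begin{equation}\label{cell}
\tau\f\Big(\frac1\tau\int\chi\,d\mu_a\Big)\geq\int\chi\,d\nu
\end{equation}
for every measurable $\chi:X\to[0,1]$ vanishing outside some $Q_{z,u,I}$.

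Let $t_k\in[0,1]$ be the average of $\chi$ over $\{k\}\times\{u-z_k\}\times I$, with $t_k=0$ if $u-z_k\notin W$. Put $b=(t_ka_k)_k$. Then
$$
\int\chi\,d\mu_a=\frac1{Nm_u}\sum_kb_ke^{-\rho(u-z_k)}.
$$
For every $v\in\R$, formulas (\ref{shift}), (\ref{mu}) and (\ref{phiz}) give
\begin{align*}
\kappa(u+v)\int\chi\,d\mu_a+\tau e^{-u-v}
&\geq\frac1{Nm_u}\Big[\sum_kb_k\big(\kappa(z_k+v)+d(u-z_k)\big)+e^{-v}\Big]\\
&\geq\frac1{Nm_u}\Big[\f_z(b)+\sum_kb_kd(u-z_k)\Big].
\end{align*}
The function $t\mapsto\f_z((t_ka_k)_k)-\sum_kt_k\lambda_k$ is concave on $[0,1]^n$. It is nonnegative at the vertices, because $\f_z\geq V$. Hence $\f_z(b)\geq\sum_kt_k\lambda_k$, and the last expression is at least
$$
\frac1{Nm_u}\sum_kt_k\big(\lambda_k+a_kd(u-z_k)\big)=\int\chi\,d\nu.
$$
By (\ref{leg}), taking the infimum over $v$ proves (\ref{cell}).

Summing (\ref{cell}) over any fractional $\mu_a$-partition, with its weights, we obtain
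$$
\gamma(\Ha^*(\mu_a)-C)\geq\nu(X)=\gamma(F^*(a)).
$$

Finally we replace $X$ by the finite set of atoms of the algebra generated by $\Q$. The codes used for the upper bound are still available. Every fractional partition of the finite set lifts to $X$, so the lower bound also remains valid.
\end{proof}

Together with Proposition \ref{nec}, this gives a complete answer for the fractional entropy.

\begin{cor}\label{frac}
For every $n$, a function $F:\Delta\to\R$ is a uniform limit of fractional profiles shifted by constants if and only if it is admissible and balanced. Every such function is also realisable.
\end{cor}

For $n=2$, balanced weights satisfy $\beta_{\{1\}}=\beta_{\{2\}}=1-\beta_{\{1,2\}}$, so (A2) implies balance.

\begin{cor}\label{two}
For $n=2$, a function is realisable if and only if it is admissible.
\end{cor}

For $n\geq3$ a profile need not be balanced. If the sources are three distinct point masses and $\Q$ consists of the three pairs, then $V(1,1,1)=\f(2)+\f(1)>\frac32\f(2)$.

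\begin{example}
Let $\alpha=1$, let $A_1,\ldots,A_n$ be positive definite matrices of trace one, and put $A_a=\sum_ka_kA_k$. The von Neumann entropy $F(a)=-\tr A_a\ln A_a$ is concave, and its cost $V$ is given by the same formula. For $0\leq b\leq a$, operator monotonicity of the logarithm gives $V(b)\geq-\tr A_b\ln A_a$. The right side is linear in $b$ and equals $V(a)$ at $b=a$. So $F$ is admissible and balanced, and hence realisable by classical sources.
\end{example}

\begin{example}
Theorem \ref{main} needs overlapping sets in $\Q$. Let $\alpha=1$ and arrange $n=m^2$ sources in a square. Apply Example \ref{gen} to the rows and columns, with all $z^j=0$. The resulting $F$ vanishes at the vertices and at the uniform mixture of each row or column. It equals $\ln m$ at the centre of $\Delta$.

Suppose that $\Q$ is a partition and $|H_1(\mu_a)-C-F(a)|\leq\delta$ on $\Delta$. Choose a row $\xi$ and a column $\eta$ independently and uniformly, and let $\zeta$ be the cell containing a sample from the source $(\xi,\eta)$. The mutual informations satisfy
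$$
\ln m-2\delta\leq I(\xi,\eta;\zeta)\leq I(\xi;\zeta\,|\,\eta)+I(\eta;\zeta\,|\,\xi)\leq4\delta.
$$
Thus $\delta\geq\frac1{12}\ln n$.
\end{example}

\section{A further inequality for four sources.}

We now construct an admissible function that is not realisable. It describes three codes, each serving two of the sources $1,2,3$. With the help of a fourth source, the function forces the lengths of any two of these codes to differ by a constant on the source they share. Around the triangle these constants add up to a number $y\neq0$. We can then discard half of each code, according to the lengths of its words, and still encode almost everything. The result is cheaper than the function allows.

Let $n=4$, $y>0$ and
$$
S_1=\{1,2\},\quad S_2=\{2,3\},\quad S_3=\{1,3,4\},\qquad z^1=z^2=0,\quad z^3=(0,0,y,0).
$$
Put $\psi(s,t)=\f_{z^3}(s,0,t,0)$. Then $\f_{z^3}(a_1,0,a_3,a_4)=\psi(a_1+a_4,a_3)$. We begin with the discarding step.

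\begin{prop}\label{half}
Consider a sequence of systems of four sources with constants $C_m$, and let $U_m$ be the costs (\ref{U}). Suppose that each system has codes $\ell^1,\ell^2,\ell^3$, with $\ell^j$ finite $\mu_k$-almost everywhere for $k\in S_j$. Assume that, as $m\to\infty$,
\begin{equation}\label{means}
K^j\to1,\qquad\int\kappa(\ell^j)\,d\mu_k\to\kappa(z^j_k)\quad(k\in S_j),
\end{equation}
and that the three integrals
\begin{equation}\label{rigid}
\begin{gathered}
\int|\kappa(\ell^1)-\kappa(\ell^3)|\,d\mu_1,\qquad\int|\kappa(\ell^1)-\kappa(\ell^2)|\,d\mu_2,\\
\int|\kappa(\ell^2+y)-\kappa(\ell^3)|\,d\mu_3
\end{gathered}
\end{equation}
tend to zero. Then for every $a=(a_1,a_2,a_3,0)\in\R_+^4$,
$$
\limsup_{m\to\infty}U_m(a)\leq\tfrac12\big[\f(a_1+a_2)+\f(a_2+a_3)+\psi(a_1,a_3)\big].
$$
\end{prop}

\begin{proof}
Fix $R>0$ and $v_1,v_2,v_3\in\R$. Let $f(u)=R\max\{0,\sin(\pi u/y)\}$ and let $\theta$ be uniform on $[0,2y]$. Put
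$$
\Phi_1(u)=u+v_1+f(u+\theta),\qquad\Phi_j(u)=u+v_j+f(u+\theta+y)\quad(j=2,3).
$$
Applying $\Phi_j$ to the lengths of $\ell^j$ gives a code with expected price $q_Re^{-v_j}K^j$, where $q_R=\E e^{-f(\theta)}$. Note that $q_R\to1/2$ as $R\to\infty$.

The function $f$ has period $2y$. For fixed $u$, the values $f(u+\theta)$ and $f(u+\theta+y)$ vanish on complementary halves of the range of $\theta$. Therefore
\begin{equation}\label{three}
\begin{aligned}
\E\,\kappa(\min\{\Phi_1(u),\Phi_3(u)\})&\leq\tfrac12\kappa(u+v_1)+\tfrac12\kappa(u+v_3),\\
\E\,\kappa(\min\{\Phi_1(u),\Phi_2(u)\})&\leq\tfrac12\kappa(u+v_1)+\tfrac12\kappa(u+v_2),\\
\E\,\kappa(\min\{\Phi_2(u),\Phi_3(u+y)\})&\leq\tfrac12\kappa(u+v_2)+\tfrac12\kappa(u+y+v_3).
\end{aligned}
\end{equation}
Since $f$ is bounded and Lipschitz and $\kappa'(u)=e^{\rho u}$, there is a constant $\Lambda$, independent of $\theta$, such that
\begin{equation}\label{lip}
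|\kappa(\Phi_j(u))-\kappa(\Phi_j(u'))|\leq\Lambda|\kappa(u)-\kappa(u')|\quad\text{for all }u,u'\in\R.
\end{equation}

Apply (\ref{mergeq}) to the three codes $\Phi_j(\ell^j)$. In the integral against $\mu_k$, keep in the minimum only the two codes with $k\in S_j$. Next replace $\ell^3$ by $\ell^1$ under $\mu_1$, $\ell^2$ by $\ell^1$ under $\mu_2$, and $\ell^3$ by $\ell^2+y$ under $\mu_3$. By (\ref{rigid}) and (\ref{lip}) this changes the integrals by $o(1)$, uniformly in $\theta$.

We average over $\theta$ and use (\ref{three}). By Observation \ref{obs}(1), the limits (\ref{means}) imply $\int\kappa(\ell^j+s)\,d\mu_k\to\kappa(z^j_k+s)$ for every fixed $s$. Hence
$$
\limsup_{m\to\infty}U_m(a)\leq\sum_{j=1}^3\Big[\frac12\sum_{k\in S_j}a_k\kappa(z^j_k+v_j)+q_Re^{-v_j}\Big].
$$
It remains to let $R\to\infty$ and to minimise over $v_1,v_2,v_3$ using (\ref{phiz}).
\end{proof}

\begin{theo}\label{four}
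For every $\alpha\in(0,\infty)$ and every $n\geq4$ there is an admissible function which is not realisable.
\end{theo}

\begin{proof}
It suffices to treat $n=4$. For larger $n$, the function $F(a_1,a_2,a_3,a_4+\cdots+a_n)$ is admissible and restricts to $F$ on a face.

Choose $y>0$ so large that
\begin{equation}\label{ybig}
\psi(1,1)\geq2\f(1).
\end{equation}
This is possible, since $\psi(1,1)=\f(1+e^{\rho y})$ for $\alpha\neq1$ and $\psi(1,1)=y-2\ln2$ for $\alpha=1$. Let $V$ be given by (\ref{genV}) for the above $S_j$ and $z^j$, and let $F$ be the admissible function with this cost.

For $s,t>0$ we introduce the savings
$$
\sigma(s,t)=\f(s)+\f(t)-\f(s+t),\qquad\sigma_y(s,t)=\f(s)+\f(t)-\psi(s,t).
$$
By strict concavity, $\sigma$ is positive and strictly increasing in each variable. Moreover $\sigma_y<\sigma$, and both are homogeneous of degree $\alpha$. Finally, $\sigma_y(1,t)>0$ for small $t>0$, since it equals
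$$
\frac{1+t^\alpha-(1+te^{\rho y})^\alpha}{1-\alpha}\quad(\alpha\neq1),\qquad(1+t)\ln(1+t)-t\ln t-yt\quad(\alpha=1).
$$

Suppose that $F$ is realisable. Then there are systems and constants whose costs $U_m$ converge to $V$ pointwise. We verify the assumptions of Proposition \ref{half}.

\emph{Step 1: choice of the codes.} For $j=1,2$, subadditivity gives $V=\f_{z^j}$ on the vectors supported in $S_j$. On the vectors supported in $S_3$, it shows that index $1$ may be put in the class $T_3$. So there
$$
V(a)=\min\{\psi(a_1+a_4,a_3),\ \f(a_1+a_4)+\f(a_3)\},
$$
and this equals $\f_{z^3}(a)$ when $a_3/(a_1+a_4)$ is small.

For each $j$ we can therefore choose $b$ with support exactly $S_j$, such that $V=\f_{z^j}$ at all nearby vectors with this support. We normalise it by $\sum_kb_ke^{\rho z^j_k}=1$. Then
$$
V(b)=\sum_kb_k\kappa(z^j_k)+1,\qquad\partial_kV(b)=\kappa(z^j_k)\quad(k\in S_j).
$$
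In the $m$-th system choose a code $\ell^j$, finite $\mu_b$-almost everywhere, with
$$
U_m(b)\leq\int\kappa(\ell^j)\,d\mu_b+K^j\leq U_m(b)+1/m.
$$
For $k\in S_j$ and small $t$ of either sign, (\ref{mergeq}) gives
$$
U_m(b+te_k)\leq U_m(b)+t\int\kappa(\ell^j)\,d\mu_k+1/m.
$$
Letting $m\to\infty$ and then $t\to0$ from both sides, we get $\int\kappa(\ell^j)\,d\mu_k\to\kappa(z^j_k)$. It follows that $K^j\to1$, so (\ref{means}) holds.

\emph{Step 2: comparison of the lengths.} For $t>0$ we have
\begin{equation}\label{probe}
V(1,t,1,0)\geq\f(1)+\f(1+t),\qquad V(t,1,0,1)\geq\f(1)+\f(1+t).
\end{equation}
Indeed, if the two indices of mass $1$ lie in different classes, the bound follows from $\f_{z^j}(a)\geq\f(|a|)$ and subadditivity. They can share a class only for the first vector. The value is then $\psi(1,1)+\f(t)$, and we use (\ref{ybig}) and subadditivity.

Apply (\ref{mergeq}) to $\ell^1,\ell^2$ at $(1,t,1,0)$. Since $\kappa(0)+1=\f(1)$, the limits (\ref{means}) give
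$$
V(1,t,1,0)\leq2\f(1)+t\liminf_{m\to\infty}\int\kappa(\min\{\ell^1,\ell^2\})\,d\mu_2.
$$
By (\ref{probe}), with $t\to0$, the lower limit is at least $\f'(1)=\kappa(0)$. On the other hand, $\int\kappa(\ell^1)\,d\mu_2$ and $\int\kappa(\ell^2)\,d\mu_2$ both tend to $\kappa(0)$. The identity $|p-q|=p+q-2\min\{p,q\}$ now shows that the second integral in (\ref{rigid}) tends to zero. The same argument for $\ell^1,\ell^3$ at $(t,1,0,1)$ handles the first integral.

For the third, put $r=e^{-y/\alpha}$, so that $r\kappa(y)+e^{-y}=\f(r)$ and $\f'(r)=\kappa(y)$. The right derivative of $\psi(1,\cdot)$ at zero is also $\kappa(y)$. Thus, as $t\to0$,
\begin{align*}
V(0,r,t,1)&=\min\{\f(r+t)+\f(1),\ \f(r)+\psi(1,t)\}\\
&=\f(r)+\f(1)+t\kappa(y)+o(t).
\end{align*}
The code $\ell^2+y$ has price $e^{-y}K^2$. Applying (\ref{mergeq}) to it and $\ell^3$ gives
$$
V(0,r,t,1)\leq\f(r)+\f(1)+t\liminf_{m\to\infty}\int\kappa(\min\{\ell^2+y,\ell^3\})\,d\mu_3.
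$$
So this lower limit is at least $\kappa(y)$. Both $\int\kappa(\ell^2+y)\,d\mu_3$ and $\int\kappa(\ell^3)\,d\mu_3$ tend to $\kappa(y)$, and we conclude as before.

\emph{Step 3: the contradiction.} Let $a=(a_1,a_2,a_3,0)$ with $a_1,a_2,a_3>0$, and write
$$
s_{12}=\sigma(a_1,a_2),\qquad s_{23}=\sigma(a_2,a_3),\qquad s_{13}=\sigma_y(a_1,a_3).
$$
No class in (\ref{genV}) contains all of $1,2,3$. Together with Proposition \ref{half}, this gives
\begin{equation}\label{contra}
\sum_k\f(a_k)-\max\{s_{12},s_{23},s_{13}\}\leq V(a)\leq\sum_k\f(a_k)-\frac{s_{12}+s_{23}+s_{13}}2.
\end{equation}
Take $a_1=1$ and $a_3\in(0,1)$ with $s_{13}>0$. As $a_2$ increases from $0$ to $a_3$, the number $s_{12}$ increases from $0$ to $\sigma(1,a_3)>s_{13}$. So we can arrange that $s_{12}=s_{13}$. Since $a_3<a_1$, we have $0<s_{23}<s_{12}$. The left side of (\ref{contra}) then exceeds the right side by $s_{23}/2$, a contradiction.
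\end{proof}

\begin{example}
For $\alpha=2$ we may take $y=2\ln3$, so that $\psi(s,t)=-(s+t/3)^2$. At $a=(18,1,9,0)$ we have
$$
-V(a)=19^2+9^2=21^2+1^2=442.
$$
Realisability would force $-V(a)\geq(19^2+10^2+21^2)/2=451$.
\end{example}

The obstruction yields an inequality of the same form as the estimates of \cite{Sm,ST}, that is, linear in $\gamma(\Ha)$. We obtain it by separation and do not compute its coefficients.

\begin{cor}\label{linear}
Let $n=4$ and $\alpha\in(0,\infty)$. There are points $a^1,\ldots,a^l\in\Delta$ and real numbers $x_0,\ldots,x_l$ such that the inequality
$$
\sum_{i=1}^lx_i\,\gamma(G(a^i))\geq x_0
$$
holds whenever $G$ is a profile plus a constant, but fails for some admissible $G$.
\end{cor}

\begin{proof}
Let $\mathcal K\subset\R^\Delta$ be the closure, in the product topology, of the set of all costs (\ref{U}) restricted to $\Delta$. The proof of Theorem \ref{four} uses convergence at only countably many points, since $t$ may be taken rational. Hence $\gamma\circ F\notin\mathcal K$ for the function $F$ constructed there.

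The set $\mathcal K$ is convex. To see this, take two systems with parameters $\tau_1,\tau_2$ and costs $U_1,U_2$. For positive integers $p,q$ put $1/\tau=p/\tau_1+q/\tau_2$. Form the disjoint union of $p$ copies of the first system, each with mass $\tau/\tau_1$, and $q$ copies of the second, each with mass $\tau/\tau_2$. Its cost with parameter $\tau$ is $tU_1+(1-t)U_2$, where $t=p\tau/\tau_1$. These values of $t$ are dense in $[0,1]$.

The Hahn--Banach theorem now strictly separates $\gamma\circ F$ from $\mathcal K$. Every continuous linear functional on $\R^\Delta$ is a finite combination of evaluations, which gives the claim.
\end{proof}

\section{Size of the additive constant.}

When $F$ vanishes at the vertices, the constant $C$ is approximately the entropy of each single source. We show that for Shannon entropy it must in general grow with $n$, even if a large fixed error is allowed.

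\begin{theo}\label{size}
\begin{enumerate}
\item For every $\e>0$ there is $A_\e$ with the following property. If $n\geq2$ and $F$ is admissible with $F(e_k)=0$ for all $k$, then Theorem \ref{main} holds for every $C\geq A_\e\ln n$.
\item Let $\alpha=1$ and $n=2^{R+1}-2$, where $R$ is a positive integer. There is an admissible $F$ with $F(e_k)=0$ for all $k$, such that every system with $|H_1(\mu_a;\Q)-C-F(a)|\leq\delta$ on $\Delta$ satisfies
$$
C\geq\tfrac1{14}e^{-8\delta-6}R-7\delta-6.
$$
\end{enumerate}
\end{theo}

\begin{proof}
(1) Take $Z$ from Proposition \ref{major}. Every $z\in Z$ has $z_k\geq F(e_k)=0$. Let $T$ be the least multiple of $\e$ with $ne^{-T}\leq1-e^{-\e}$. Put $z'_k=\min\{z_k+\e,T\}$ and $S=\{k:z_k+\e\leq T\}$. For every $u$, by (A2), (\ref{leg}) and (\ref{phiz}),
$$
V(a)\leq\f_z(a_S)+\sum_{k\notin S}\f(a_k)\leq\sum_ka_k\kappa(z'_k+u)+(e^{-\e}+ne^{-T})e^{-u}.
$$
Hence $F\leq L_{z'}\leq L_z+\e$. We may therefore run the proof of Theorem \ref{main} with the vectors $z'$ and $r=T/\e$, obtaining accuracy $5\e$. The threshold in (\ref{param}) is then at most $\ln n$ times a constant depending only on $\e$. It remains to replace $\e$ by $\e/5$.

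(2) Divide $[n]$ into groups $G_1,\ldots,G_R$ with $|G_r|=2^r$. Put $t_r=r\ln2$, and $z_k=t_r$ for $k\in G_r$. By Example \ref{gen},
$$
V(a)=\min_{S\subset[n]}\Big\{\f_z(a_S)+\sum_{k\notin S}\f(a_k)\Big\}
$$
is the cost of an admissible function $F$, and $F(e_k)=0$. Let $b^r$ be uniform on $G_r$ and let $\bar b=\frac1R\sum_rb^r$. At $b^r$, a set $S$ containing a fraction $\theta$ of $G_r$ gives the value $t_r+\f(\theta)$, so $F(b^r)=t_r$. Taking $S=[n]$ gives $F(\bar b)\leq\frac1R\sum_rt_r$.

Consider a system as in the statement, and write $\nu_r=\mu_{b^r}$ and $\bar\nu=\mu_{\bar b}$. We use codes with $\tau=1$. If finitely many codes have total price $K$, then adding $\ln K$ to all lengths in (\ref{mergeq}) gives
\begin{equation}\label{kraft}
C+t_r-\delta\leq H_1(\nu_r)\leq\int\min_j\ell^j\,d\nu_r+\ln K.
\end{equation}

Choose a $\bar\nu$-partition finer than $\Q$ with entropy at most $H_1(\bar\nu)+1$. Let $\ell$ be the code with lengths $-\ln\bar\nu(P)$ on its cells of positive measure. Its price is $1$. The numbers
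$$
g_r=\int\ell\,d\nu_r-(C+t_r-\delta)
$$
are nonnegative by (\ref{kraft}), and their mean is at most $2\delta+1$. So $g_r\leq4\delta+2$ for at least $R/2$ indices $r$. Fix such an index.

For each $k\in G_r$ choose a $\mu_k$-partition finer than $\Q$ with entropy at most $C+\delta+1$. Give its cells of positive measure the lengths $t_r-\ln\mu_k(P)$. These codes have total price $1$. Their minimum $\ell'$ satisfies $\ell'\geq t_r$ and $\int\ell'\,d\nu_r\leq t_r+C+\delta+1$. Applying (\ref{kraft}) to these codes together with $\ell$, we get
$$
\int(t_r-\ell)_+\,d\nu_r\leq\int\big(\ell'-\min\{\ell,\ell'\}\big)\,d\nu_r\leq2\delta+2.
$$
Since $\int(\ell-t_r)\,d\nu_r\leq C+3\delta+2$, it follows that
$$
\int|\ell-t_r|\,d\nu_r\leq B:=C+7\delta+6.
$$
Here $B\geq6$, because $0\leq H_1(\mu_k)\leq C+\delta$.

The set $E_r=\{|\ell-t_r|\leq2B\}$ is a union of cells, and $\nu_r(E_r)\geq1/2$ by Markov's inequality. Add $\ln\bar\nu(E_r)\leq0$ to the lengths of these cells. The new code has price at most $2$, so (\ref{kraft}) gives
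$$
0\leq g_r+\tfrac12\ln\bar\nu(E_r)+\ln2.
$$
Thus $\bar\nu(E_r)\geq e^{-8\delta-6}$ for at least $R/2$ indices $r$. A point lies in at most $4B/\ln2+1\leq7B$ of the sets $E_r$. Therefore $\frac R2e^{-8\delta-6}\leq7B$, which is the required inequality.
\end{proof}

\end{document}
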